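\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Finite-Time Stability of Hybrid Systems: A Short Proof of the Multiple Generalized Lyapunov Functions Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Garg and Panagou on finite-time stability of hybrid systems. The theorem assumes that the cumulative changes of multiple generalized Lyapunov functions are bounded, and that one finite-time convergent mode is active for long enough, on jump-free intervals of a minimum length. The original proof sums a fractional power of a Lyapunov function, and needs a power-sum lemma to control the gaps between those intervals. We observe that, until the origin is reached, each interval lowers the Lyapunov function itself at no less than a fixed average rate. One telescoping sum then gives local and global convergence, with an explicit value for the activation time that the original statement leaves unspecified. Positive definiteness is understood in the uniform sense. The pointwise sense is also covered if the Lyapunov functions are radially unbounded or, for the local statement, if the jump maps are bounded near the origin.
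\end{abstract}

\section{Introduction}

The state of a hybrid system moves both by flowing and by jumping \cite{goebel}. When there are several flows, it is natural to give each its own Lyapunov function, as in \cite{branicky}. The authors of \cite{ye} let a Lyapunov function grow between switches by a controlled amount. The authors of \cite{zhaohill} work with generalized Lyapunov functions of this kind and bound their cumulative increments.

Finite-time stability (FTS)\footnote{The abbreviation also stands for ``finite-time stable''.} asks that the equilibrium be stable and that nearby solutions arrive at it in finite time. The basic Lyapunov condition is due to \cite{bhat}, and \cite{makarenkov} gives a simple proof of a finite-time Lyapunov theorem for Filippov systems. In \cite{lisanfelice}, hybrid systems are treated with a common Lyapunov function. Dwell-time criteria that tolerate destabilizing impulses are given in \cite{zhaoliang,zhang}. In \cite[Theorem 2]{garg}, Garg and Panagou allow multiple generalized Lyapunov functions to increase along flows, at switches and at jumps. They conclude FTS when the cumulative changes are bounded and a mode $F$ with $\dot V_F\le -cV_F^\beta$ is active for long enough, on jump-free intervals of length at least $t_d$.

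The proof in \cite{garg} telescopes $V_F^{1-\beta}$, whereas the hypotheses control increments of $V_F$. A separate lemma converts one into the other, by sorting the increments by sign and applying two power-sum inequalities. The resulting activation time depends on the number of activations of $F$. That number is bounded in turn by the activation time, so a further argument is needed to close the estimate. The companion paper \cite{garg2} telescopes the same power for a variant of the theorem; see also \cite{garg3}.

In this paper, we prove the theorem of \cite{garg} by telescoping $V_F$ itself. If the state has not reached the origin by the end of an interval of length at least $t_d$, then $V_F$ was above a fixed level at the start. Its drop over the interval is then at least a fixed multiple of the length, and such drops can be compared directly with the hypotheses. This removes the lemma, both power-sum inequalities and the estimate of the number of activations. The stability step follows \cite{garg,zhaohill}, and summing decreases against summable perturbations is a classical device (see, e.g., \cite{robbins}). Our contribution is the linear bound on the drop, which makes that device apply.

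Two points of the statement in \cite{garg} have to be made precise. We specify the required activation time, which \cite{garg} constructs only within its proof. We also take positive definiteness in the uniform sense, and treat the pointwise sense in Remark \ref{rem:pd}.

The rest of the paper is arranged as follows. Section \ref{sec:main} recalls FTS and proves the theorem. Section \ref{sec:ex} shows by examples why the two points above cannot be left open. Section \ref{sec:concl} concludes.

\section{FTS of Hybrid Systems}\label{sec:main}

\subsection{Notations}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R_+=[0,\infty)$, and $x(t^+)$ for a limit from the right. The derivative of a Lyapunov function along a solution is the upper right Dini derivative. A function $V:\mathbb R^n\to\mathbb R_+$ is \emph{positive definite} if $V(0)=0$ and $\inf_{\|y\|\ge\varepsilon}V(y)>0$ for each $\varepsilon>0$. Thus small values of $V$ force small values of $\|y\|$, which is how the term is used in the stability proof of \cite{garg2}.

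\subsection{Overview of FTS}

A solution $x$ \emph{reaches the origin} at time $T$ if $T<\infty$ and $x(t)\to0$ as $t\uparrow T$. The origin is FTS if it is Lyapunov stable and is reached by the solutions that start in $\mathcal N\setminus\{0\}$, for some open neighborhood $\mathcal N$ of the origin. It is globally FTS (GFTS) if one can take $\mathcal N=\mathbb R^n$. As in \cite{garg}, the starting point is the classical settling-time estimate.

\begin{Theorem}[cf.\ \cite{bhat}]\label{th:bb}
Let $c>0$ and $0<\beta<1$. Let $v$ be positive, bounded and continuous on an open interval of length $\tau\le\infty$, with $\dot v\le-cv^\beta$. Then $v$ is non-increasing, and its limits $a$ and $b$ at the left and right ends satisfy
\begin{equation*}
c(1-\beta)\tau\le a^{1-\beta}-b^{1-\beta}.
\end{equation*}
\end{Theorem}

Indeed, the continuous function $v(t)^{1-\beta}+c(1-\beta)t$ has non-positive Dini derivative, so it is non-increasing.

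\subsection{Main result}

Following \cite{garg}, consider the hybrid system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=f_{\sigma_f}(x(t)), & x(t)&\in C,\\
x(t^+)&=g_{\sigma_g}(x(t)), & x(t)&\in D,
\end{aligned}
\end{equation}
with $C,D\subset\mathbb R^n$ and $x(t_0)=x_0$. The signals $\sigma_f\in\{1,\dots,N_f\}$ and $\sigma_g\in\{1,\dots,N_g\}$ are piecewise constant and right-continuous, and may depend on time and on the state. We fix a family of solutions, for instance all those generated by a given set of signals. Hypotheses and conclusions refer to this family, and the functions and constants below are common to its members.

Along a solution, mode $i^k$ is active on $[t_k,t_{k+1})$, $k=0,1,\dots$. If there is a last such interval, it may be unbounded. As this notation presupposes, switching and jump instants do not accumulate inside the time domain. Let $J_i$ be the set of jump instants at which mode $i$ is active.

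One mode $F$ is distinguished. The $k$-th \emph{window} is the longest jump-free subinterval of the $k$-th activation of $F$. We write $\tau_k$ for its length. For the function $V_F$ introduced below, $a_k$ and $b_k$ are the limits of $V_F(x(t))$ at the left and right ends of the window, taken from inside. In \cite{garg}, these three numbers are $|\bar T_{F_k}|$, $\bar V_{F_k}$ and $\bar V_{F_k+1}$.

\begin{Assumption}\label{as:eq}
$f_i(0)=g_j(0)=0$ for all $i$ and $j$.
\end{Assumption}

\begin{Assumption}\label{as:dwell}
There is $t_d>0$ with $\tau_k\ge t_d$ for all $k$.
\end{Assumption}

\begin{Definition}\label{def:glf}
(\textbf{Generalized Lyapunov functions}): Continuous, positive definite functions $V_1,\dots,V_{N_f}$ are generalized Lyapunov functions if, for some continuous $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$ and for all $k$,
\begin{equation*}
V_{i^k}(x(t))\le\phi\big(V_{i^k}(x(t_k))\big),\qquad t\in[t_k,t_{k+1}).
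\end{equation*}
\end{Definition}

If each mode comes with its own $\phi$, we take their maximum.

\begin{Definition}
(\textbf{Class-$\mathcal{GK}$ function}): The class $\mathcal{GK}$ consists of the strictly increasing functions $\mathbb R_+\to\mathbb R_+$ that vanish at $0$ and are continuous there. Its unbounded members form the class $\mathcal{GK}_\infty$.
\end{Definition}

We can now state the theorem, with its conditions numbered as in \cite{garg}.

\begin{Theorem}[{\cite[Theorem 2]{garg}}]\label{th:main}
Let Assumptions \ref{as:eq} and \ref{as:dwell} hold, and let $V_1,\dots,V_{N_f}$ be generalized Lyapunov functions, positive definite in the sense of Section \ref{sec:not}. Let $\alpha_1,\dots,\alpha_4\in\mathcal{GK}$, $c>0$ and $0<\beta<1$. Suppose that each solution starting in an open neighborhood $\mathcal N$ of the origin satisfies the following, with $r=\|x_0\|$ and for all $p$ for which the terms are defined:
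\begin{itemize}
\item[(i)] $\sum_{k=0}^{p}\big(V_{i^{k+1}}(x(t_{k+1}))-V_{i^k}(x(t_{k+1}))\big)\le\alpha_1(r)$;
\item[(ii)] $\sum_{k=0}^{p}\big(V_{i^k}(x(t_{k+1}))-V_{i^k}(x(t_k))\big)\le\alpha_2(r)$;
\item[(iii)] $\sum_{t\in J_i}\big(V_i(x(t^+))-V_i(x(t))\big)\le\alpha_3(r)$ for each $i$;
\item[(iv)] $\dot V_F\le-cV_F^\beta$ whenever mode $F$ is active and $t\notin J_F$;
\item[(v)] $\sum_{k=1}^{p}|a_{k+1}-b_k|\le\alpha_4(r)$;
\item[(vi)] $\sum_k\tau_k\ge\gamma(r)$, where $\gamma\in\mathcal{GK}$ is given by
\end{itemize}
\begin{align*}
\gamma(r)&=\frac{t_d}{\theta}\big(\rho(r)+\alpha_4(r)\big),\qquad
\theta=\big(c(1-\beta)t_d\big)^{\frac1{1-\beta}},\\
\rho(r)&=\max_{0\le s\le\alpha(r)}\phi(s),\\
\alpha(r)&=\max_{i,\ \|y\|\le r}V_i(y)+\alpha_1(r)+\alpha_2(r).
\end{align*}
Then the origin of \eqref{eq:sys} is FTS. If $\mathcal N=\mathbb R^n$, it is GFTS.
\end{Theorem}

\begin{proof}
The function $\rho$ is non-decreasing and tends to $\rho(0)=0$ as $r\to0$. In particular, $\gamma\in\mathcal{GK}$.

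\emph{Stability.} The sums in (i) and (ii) add up to $V_{i^{p+1}}(x(t_{p+1}))-V_{i^0}(x_0)$. Hence $V_{i^k}(x(t_k))\le\alpha(r)$ for all $k$, and Definition \ref{def:glf} gives
\begin{equation}\label{eq:bound}
V_{i^k}(x(t))\le\rho(r),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Since the $V_i$ are positive definite, the origin is Lyapunov stable.

\emph{Convergence.} Let $r>0$. By (vi) and Assumption \ref{as:dwell}, there is a finite $M$ with $\tau_1+\dots+\tau_M\ge\gamma(r)$. Suppose that $x$ has not reached the origin by the end of window $M$. For $k\le M$, condition (iv) and Theorem \ref{th:bb} give
\begin{equation}\label{eq:window}
c(1-\beta)\tau_k\le a_k^{1-\beta}-b_k^{1-\beta}.
\end{equation}
So $\tau_k$ is finite, and therefore $b_k>0$. Also $a_k\ge b_k$, and $a_k\ge\theta$ because $\tau_k\ge t_d$. Multiplying \eqref{eq:window} by $a_k^\beta$ and using $c(1-\beta)\theta^\beta=\theta/t_d$, we get
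\begin{equation}\label{eq:drop}
\frac{\theta}{t_d}\,\tau_k\le a_k-a_k^\beta b_k^{1-\beta}\le a_k-b_k.
\end{equation}
Now sum over $k$, and use $a_1\le\rho(r)$, $b_M>0$ and (v):
\begin{equation*}
\frac{\theta}{t_d}\sum_{k=1}^M\tau_k
\le a_1-b_M+\sum_{k=1}^{M-1}(a_{k+1}-b_k)
<\rho(r)+\alpha_4(r).
\end{equation*}
This says that $\tau_1+\dots+\tau_M<\gamma(r)$, a contradiction. The argument applies to every $x_0\in\mathcal N\setminus\{0\}$, so it proves both the local and the global assertion.
\end{proof}

A solution that has reached the origin in a window stays there. Condition (iv) and $g_j(0)=0$ keep it there for the rest of that activation, and $\phi(0)=0$ does so in each later one.

\begin{Remark}
The proof does not use (iii), because each difference in (ii) already includes the jumps made during that activation. One may instead read (ii) as counting only the flow, and (iii) as bounding the jump sums up to each time, as the proof in \cite{garg} does. Then (ii) as printed holds with $\alpha_2+N_f\alpha_3$ in place of $\alpha_2$, so this reading is covered too. We also do not use the further hypotheses of \cite{garg} that $\dot y=f_F(y)$ is FTS and, in the global case, that $\alpha_l\in\mathcal{GK}_\infty$. If $\rho(r)<\theta$, then $a_1\ge\theta$ is impossible, and the origin is reached by the end of the first window. Hence (v) matters only away from the origin.
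\end{Remark}

\begin{Remark}\label{rem:gamma}
Condition (vi) of \cite{garg} reads $\sum_k\tau_k=\gamma(r)$, with $\gamma$ constructed in the proof. Our inequality includes the case of equality. We chose $\gamma$ to keep the proof short, but the estimate of \cite{garg} is not lost. Put $d_k=\max\{a_{k+1}-b_k,0\}$, and suppose again that the origin is not reached by the end of window $M$. The last inequality of \eqref{eq:drop}, applied across a gap, gives $a_{k+1}^{1-\beta}-b_k^{1-\beta}\le d_k/a_{k+1}^\beta$ for $k<M$. Summing \eqref{eq:window} then yields
\begin{equation*}
c(1-\beta)\sum_{k=1}^M\tau_k<a_1^{1-\beta}+\sum_{k=1}^{M-1}\frac{d_k}{a_{k+1}^\beta}.
\end{equation*}
Since $a_{k+1}\ge d_k$, H\"older's inequality bounds the last sum by $m^\beta\alpha_4(r)^{1-\beta}$, where $m$ is the number of its nonzero terms. This is the solution-dependent bound of \cite{garg}. Using $a_{k+1}\ge\theta$ instead shows that Theorem \ref{th:main} also holds with
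\begin{equation*}
\gamma(r)=\frac{\rho(r)^{1-\beta}}{c(1-\beta)}+\frac{t_d}{\theta}\,\alpha_4(r).
\end{equation*}
\end{Remark}

\begin{Remark}\label{rem:pd}
Suppose that positive definiteness is taken to mean only $V_i(0)=0$ and $V_i(y)>0$ for $y\ne0$. For continuous, radially unbounded functions the two notions agree, so the global assertion of \cite{garg} is unaffected. The local assertion remains true if the $g_j$ are bounded near the origin. To see this, take a small $\varepsilon>0$ and choose $R>\varepsilon$ with $\|g_j(y)\|\le R$ for all $j$ and all $\|y\|\le\varepsilon$. The $V_i$ have a positive minimum on the shell $\varepsilon\le\|y\|\le R$. By \eqref{eq:bound}, if $r$ is small, neither $x(t)$ nor $x(t^+)$ ever lies in the shell. The solution cannot jump over the shell either, so it stays in the ball $\|y\|<\varepsilon$. This proves stability. In that ball $V_F(y)\to0$ forces $y\to0$, so the convergence argument is unchanged.
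\end{Remark}

\section{Examples}\label{sec:ex}

The examples below are not needed for the proof. They use the scalar modes
\begin{equation*}
f_1(x)=-c\,\mathrm{sign}(x)|x|^\beta,\qquad f_2(x)=x,\qquad f_3(x)=-x,
\end{equation*}
with $F=1$.

\emph{The activation time.} Take $V_i(x)=|x|$ and no jumps. Fix $\alpha_4\in\mathcal{GK}$ and $x_0=r>\theta$. Let $M$ be a positive integer with $(M-1)\theta<\alpha_4(r)$, and choose $h\in(\theta,r)$ with $(M-1)h\le\alpha_4(r)$.

Run mode 3 until $x=h$. Then activate mode 1 exactly $M$ times, each for time $t_d$. Each activation takes $x$ from $h$ to $(h^{1-\beta}-\theta^{1-\beta})^{1/(1-\beta)}>0$. Between activations, alternately quadruple $x$ with mode 2 and halve it with mode 3, stopping as soon as $x=h$. After the last activation, stay in mode 3.

Definition \ref{def:glf} holds with $\phi(s)=4s$. The sums in (i) and (iii) vanish, the sum in (ii) is $x(t_{p+1})-r<0$, (iv) holds with equality, and the sum in (v) is at most $(M-1)h$. The solution never reaches the origin, although $\sum_k\tau_k=Mt_d$.

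Taking $M=\lceil\alpha_4(r)/\theta\rceil$ shows that an activation time which guarantees convergence from $r>\theta$ must exceed $t_d\alpha_4(r)/\theta$. Thus the coefficient of $\alpha_4$ in Theorem \ref{th:main} cannot be lowered. Next, given any $T>0$, take $t_d=T/M$. Then $M\theta\to0$ as $M\to\infty$, so the construction applies for large $M$ and gives $\sum_k\tau_k=T$. Hence $\gamma$ cannot be an arbitrary class-$\mathcal{GK}$ function, nor can it be chosen independently of $t_d$. Finally, repeating the cycle forever gives a non-convergent solution that violates only (v). So (v) cannot simply be deleted from the global assertion.

\emph{Positive definiteness.} Take $C=D=\mathbb R$, $V_i(x)=\min\{|x|,1/|x|\}$ and $g(x)=-1/x$, with $V_i(0)=g(0)=0$. Start in mode 2 at $x_0=r\in(0,1)$. Jump, flow for unit time, jump again and flow for unit time, which returns the state to $r$. Then stay in mode 1. These solutions and their negatives satisfy (i)--(vi) with $\phi(s)=s$, but they visit points of norm $1/r$. Stability can therefore fail when the $V_i$ are only pointwise positive and the jump maps are unbounded near the origin.

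\section{Conclusions and Future Work}\label{sec:concl}

Under the minimum dwell time assumed in \cite{garg}, each window of the finite-time convergent mode either brings the state to the origin or lowers $V_F$ by at least $\theta/t_d$ times its length. Adding these drops proves the theorem of Garg and Panagou without their auxiliary lemma. It also gives an activation time that does not depend on the number of switches.

The coefficient of $\alpha_4$ in that time is optimal, but we do not claim that the whole expression is. Finding the smallest sufficient activation time for given $\rho$, $\alpha_4$, $c$, $\beta$ and $t_d$ is left for future work.

\end{document}
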